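# Entropy and the minimal sampling rate for state estimation of detectable continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many scalar measurements per unit time are needed to estimate the state of a smooth, exponentially detectable nonlinear system when the estimator may choose the measurement times. Let additive process and measurement noise be bounded by $\epsilon$, and let $\delta$ be the guaranteed estimation error. For $\delta$ below a constant times $\sqrt\epsilon$, the minimal rate along any undisturbed trajectory is $(H+o(1))/\log(\delta/\epsilon)$ as $\delta/\epsilon\to\infty$, where $H$ is the volume expansion rate along that trajectory. One self-triggered rule attains this for all such trajectories and all inputs. In general, the range $\sqrt\epsilon$ cannot be extended to any smaller power of $\epsilon$. For typical trajectories of an ergodic SRB measure of an autonomous system, however, the law holds whenever $\epsilon\ll\delta\ll1$, provided one output satisfies the observability rank condition almost everywhere. The constant is then the Kolmogorov–Sinai entropy. We also derive lower bounds on sample-based detectability gains, and show that fixed schedules attain the law for linear systems.

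## 1 Introduction

In many estimation problems each measurement has a cost, for instance because it requires a laboratory assay. One then wants to know how few measurements are enough and when to take them.

Krauss, Lopez and Müller [1] introduced a sample-based version of incremental integral input/output-to-state stability (i-iIOSS, [2]). They showed that its exponential form makes moving horizon estimation robustly stable. For linear systems it can be verified using the sample counts of [3,4]. For nonlinear systems it is classical that finitely many exact samples generically determine the state [5], and the conditioning of nonuniform experiments has recently been studied in [6,7]. These results do not give the smallest sustained rate at which a prescribed accuracy can be maintained under noise.

The corresponding question for digital channels is answered by data-rate theorems. The minimal bit rate is an entropy [8–10], and for robust estimation it is the restoration entropy [11]. These theorems use an encoder that sees the state and transmits a freely designed function of it. A sensor instead returns a fixed, noisy function of the state, and only the time and channel of the reading can be chosen. Related results without an encoder are the signal-to-noise limits for linear plants in [12] and the necessary condition for nonlinear observation under erasures in [13]. To our knowledge, matching bounds on the sampling rate of a nonlinear system have not been given.

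Our contributions are as follows. Let $\epsilon$ be the noise level and $\delta$ the guaranteed accuracy. First, for $\delta$ below a constant times $\sqrt\epsilon$, we bound the rate of every adaptive scheme from below (Section 3). Then we show that, for exponentially detectable systems, one rule matches this bound along every undisturbed trajectory (Section 4). Thus
$$\text{minimal rate}\times\log(\delta/\epsilon)\ \longrightarrow\ \text{entropy}.$$
Furthermore, for typical trajectories of autonomous systems satisfying a rank condition, we treat the whole range $\epsilon\ll\delta\ll1$, in which linearization errors can far exceed the noise. The resulting bounds coincide for Sinai–Ruelle–Bowen (SRB) measures (Section 5). Finally, we return to the fixed sampling sets of [1] (Section 6) and give two examples (Section 7).

Measuring when the predicted uncertainty reaches a threshold is a known idea [14,15]. The new point is its optimality. Our count uses ellipsoidal bounds as in [16] and a determinant potential as in [17]. The lower bounds adapt the volume and counting arguments of data-rate theory.

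*Notation:* $|\cdot|$ is the Euclidean or spectral norm and $\|\cdot\|_{0:t}$ is the essential supremum norm on $[0,t]$. Logarithms are natural, and $a^+=\max\{a,0\}$. For a square matrix $X$ with singular values $\sigma_i$, let $\omega(X)=\prod_i\max\{1,\sigma_i\}$. This is the largest norm of an exterior power of $X$, so $\omega(XY)\le\omega(X)\omega(Y)$. For $P\succ0$, let $\mathcal E(P)=\{z:z^\top P^{-1}z\le1\}$.

## 2 Preliminaries and setup

We study the system
$$\dot x=f(x,u)+w,\qquad x(0)\in\mathcal X, \tag{1}$$
with scalar output channels $h_1,\dots,h_p:\mathbb R^n\to\mathbb R$. The set $\mathcal X\subset\mathbb R^n$ is compact. The known input $u$ is measurable and locally essentially bounded, with values in a closed set $\mathcal U$. The disturbance $w$ is measurable. A solution is *undisturbed* if $w=0$.

**Assumption 1.** The maps $f$ and $D_xf$ are continuous on $\mathbb R^n\times\mathcal U$. The derivatives $D_xf$ and $Dh_i$ are bounded by some $L\ge1$ and are Lipschitz in $x$ with constant $L_2\ge0$.

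A smooth model whose states and inputs stay in compact sets satisfies this after a cut-off.

**Assumption 2 (Exponential detectability).** There are $g\ge1$ and $\eta,\epsilon_0>0$ such that any two solutions of (1) with the same input and with disturbances bounded by $\epsilon_0$ satisfy, for all $t\ge0$,
$$|x'(t)-x(t)|\le g\Big(|x'(0)-x(0)|e^{-\eta t}+\|w'-w\|_{0:t}+\max_i\|h_i(x')-h_i(x)\|_{0:t}\Big).$$

This condition involves no sampling. It follows from exponential i-iIOSS [1, Definition 1] by bounding the discounted integrals by supremum norms.

**Definition 3 (Scheme, accuracy, rate).** A *scenario* at noise level $\epsilon>0$ consists of an input, a solution of (1) with $|w|\le\epsilon$, and numbers $|v_k|\le\epsilon$. A *scheme* takes readings
$$y_k=h_{i_k}(x(t_k))+v_k,\qquad 0\le t_1\le t_2\le\dots,$$
finitely many in each bounded interval. The pair $(t_k,i_k)$ is a function of $u$ and $y_1,\dots,y_{k-1}$, where $t_k=\infty$ means that no further reading is taken. The estimate $\hat x(t)$ is a function of $t$, $u$ and the values read up to time $t$.

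The scheme has *accuracy* $\delta$ if there is $t_*$ such that $|x(t)-\hat x(t)|\le\delta$ for all $t\ge t_*$ in all scenarios. Let $N(s,t)$ count the readings in $(s,t]$. The *rate* in a given scenario is $R=\limsup_{t\to\infty}N(0,t)/t$.

Throughout, $\Gamma=\delta/\epsilon\ge1$. Accuracy is always required against all admissible noise, even where we evaluate the rate along an undisturbed solution.

Along a solution $x$, let $A(t)=D_xf(x(t),u(t))$ and let $\Phi(t,s)$ be its transition matrix. We write $c_k=Dh_{i_k}(x(t_k))$.

**Definition 4 (Entropy of a solution).** Set
$$H_T(x)=\limsup_{J\to\infty}\frac1{JT}\sum_{j=0}^{J-1}\log\omega\big(\Phi((j+1)T,jT)\big),\qquad H(x)=\inf_{T>0}H_T(x).$$

This is a volume version of Vinograd's central exponent. We have $0\le\log\omega(\Phi(t,s))\le nL(t-s)$. Cutting blocks of length $T'$ at the multiples of $T$ gives $H_{T'}\le H_T+2nLT/T'$. Hence $H(x)=\lim_{T\to\infty}H_T(x)$.

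We speak of the *autonomous case* if there is no input and $\mathcal X$ is forward invariant for all disturbances bounded by $\epsilon_0$. The undisturbed flow is then denoted by $\phi_t$. For an ergodic invariant probability measure $\nu$ on $\mathcal X$, let $\mu_1\ge\dots\ge\mu_n$ be the Lyapunov exponents and $\Lambda(\nu)=\sum_k\mu_k^+$.

By Oseledets' theorem [18], for $\nu$-almost every initial state the $k$th singular value of $\Phi(t,0)$ is $e^{\mu_kt+o(t)}$. There is also a measurably chosen invertible matrix $Q$ whose columns satisfy $|\Phi(t,0)q_k|=e^{\mu_kt+o(t)}$.

## 3 A lower bound on the sampling rate

In this and the next section, the central condition is
$$18L_2\delta^2\le\epsilon. \tag{2}$$
It allows linearization errors to be absorbed into the noise, and it is void for linear systems.

**Theorem 5 (Lower bound).** *Let Assumption 1 and (2) hold, and consider any scheme with accuracy $\delta$. In every scenario with $|w|\le\epsilon/2$ and $|v_k|\le\epsilon/2$,*
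$$\log\omega(\Phi(t,s))\le\big(N(s,t)+n\big)\log(24L\Gamma),\qquad t\ge s\ge t_*+1. \tag{3}$$
*In particular, $R\ge H(x)/\log(24L\Gamma)$.*

**Proof.** Fix the scenario, and with it the reading times. Call an absolutely continuous function $z$ *hidden on* $[0,\tau]$ if it vanishes on $[0,t_*]$, satisfies $|\dot z-Az|\le1$, and has $|c_kz(t_k)|\le1$ for all $t_k<\tau$.

We claim that a hidden function satisfies $|z|<12\Gamma$ on $[0,\tau]$. Otherwise, decrease $\tau$ to the first time at which $|z|=12\Gamma$, and set $x'=x+\epsilon z/4$. Then $|x'-x|\le3\delta$ on $[0,\tau]$. The first-order Taylor remainders of $f$ and $h_i$ are therefore at most $\frac92L_2\delta^2\le\epsilon/4$. Thus
$$|\dot x'-f(x',u)|\le\epsilon,\qquad |y_k-h_{i_k}(x'(t_k))|\le\epsilon\quad(t_k<\tau).$$
So $x'$, continued without disturbance after $\tau$, belongs to an admissible scenario. By induction on $k$, the scheme obtains the same readings before $\tau$ in both scenarios. The estimates then agree on $[t_*,\tau)$, which gives $|x'-x|\le2\delta$ there. This contradicts $|x'(\tau)-x(\tau)|=3\delta$.

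Let $E$ be spanned by the right singular vectors of $\Phi(t,s)$ with singular value greater than one, and let $d=\dim E$. We may assume $d\ge1$. Let $S_0$ be the closed ball of radius $1/(2L)$ in $E$. For $q\in S_0$, define $z_q(\tau)$ as zero before $s-1$, as $(\tau-s+1)q$ on $[s-1,s]$, and as $\Phi(\tau,s)q$ afterwards. Then $|\dot z_q-Az_q|\le1$, and $|c_kz_q(t_k)|\le1$ for $t_k\le s$.

Renumber the readings in $(s,t]$ as $1,\dots,N$, and put
$$\ell_k=c_k\Phi(t_k,s),\qquad S_k=\{q\in S_{k-1}:|\ell_kq|\le1\}.$$
For $q\in S_{k-1}$, the function $z_q$ is hidden on $[0,t_k]$. Hence $|\ell_kq|\le12L\Gamma$ on $S_{k-1}$.

The set $S_{k-1}$ is convex and symmetric. By the Brunn–Minkowski inequality, the volume of its section $\{\ell_kq=a\}$ is even in $a$ and nonincreasing in $|a|$. Therefore
$$\operatorname{vol}_dS_k\ge\operatorname{vol}_dS_{k-1}/(12L\Gamma).$$
This also holds trivially if $\ell_k$ vanishes on $E$.

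For $q\in S_N$, the function $z_q$ is hidden on $[0,t]$. So $\Phi(t,s)S_N$ lies in a $d$-dimensional ball of radius $12\Gamma$, and
$$\omega(\Phi(t,s))\,(2L)^{-d}(12L\Gamma)^{-N}\le(12\Gamma)^d.$$
This proves (3). Summing (3) over blocks of length $T$ gives $H_T(x)\le(R+n/T)\log(24L\Gamma)$. Now let $T\to\infty$. ∎

## 4 Self-triggered estimation

### 4.1 Setup

Let $\epsilon\le\epsilon_0$, put $\rho=\delta/(3g)$, and suppose $\rho>2\epsilon$. For the given input, let $\mathcal C_k$ be the set of solutions $x'$ of (1) with $|w'|\le\epsilon$ that match the first $k$ readings to within $\epsilon$. It contains the true solution. After $k$ readings, the *spread* of channel $i$ at time $t$ is
$$\sup_{x',x''\in\mathcal C_k}|h_i(x'(t))-h_i(x''(t))|.$$

The *threshold rule* reads a channel as soon as its spread is at least $\rho$. Ties are handled one at a time in a fixed order. The estimate is the current state of any solution that matches all readings so far. The rule uses only past inputs and readings, and it does not monitor the output between readings.

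On bounded time intervals the elements of $\mathcal C_0$ are uniformly Lipschitz. Between two readings of a channel, its spread must grow from at most $2\epsilon$ to $\rho$. Hence the readings do not accumulate.

For Section 5 we allow a locally finite list of *scheduled* readings to be added. Those requested by the rule are called *triggered*.

### 4.2 Accuracy and rate analysis

Define
$$\tilde\epsilon=\epsilon+L_2\delta^2,\qquad\tilde\Gamma=\delta/\tilde\epsilon,\qquad C_T=144\cdot2^{n/2}gLTe^{2LT}.$$
The next theorem does not require (2).

**Theorem 6 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $\epsilon\le\epsilon_0$, $T\ge1$ and $\tilde\Gamma>C_T$. The threshold rule, with or without scheduled readings, has accuracy $\delta$. In every scenario and for every $s\ge t_*$, the number $N$ of triggered readings in $(s,s+JT]$ satisfies*
$$N\log\frac{\tilde\Gamma}{C_T}\le n\log\tilde\Gamma+Jn\log2+\sum_{j=0}^{J-1}\log\omega\big(\Phi(s+(j+1)T,s+jT)\big). \tag{4}$$
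*Without scheduled readings, it follows that*
$$R\le\frac{H_T(x)+(n\log2)/T}{\log(\tilde\Gamma/C_T)}. \tag{5}$$

**Proof.** Choose $t_*>0$ with $e^{-\eta t_*}\operatorname{diam}\mathcal X\le\rho$. The sets $\mathcal C_k$ decrease with $k$. So two solutions that match all readings before time $t$ differ by at most $\rho$ in every channel on all of $[0,t]$. For $t\ge t_*$, Assumption 2 bounds their distance by $g(\rho+2\epsilon+\rho)\le\delta$. This proves the accuracy.

Let reading $k$ be triggered at a time $t_k>t_*$. Since the spread is at least $\rho$, some $x'\in\mathcal C_{k-1}$ satisfies
$$|h_{i_k}(x'(t_k))-h_{i_k}(x(t_k))|\ge\rho/3=\delta/(9g). \tag{6}$$
On $[t_*,t_k]$, and at all earlier readings $l$ in this interval, the difference $z=x'-x$ satisfies
$$|z|\le\delta,\qquad|\dot z-Az|\le2\epsilon+\tfrac12L_2|z|^2,\qquad|c_lz(t_l)|\le2\epsilon+\tfrac12L_2|z(t_l)|^2. \tag{7}$$
We call $z_k=z/(2\tilde\epsilon)$ the *witness* of reading $k$. Since $\tilde\Gamma\ge9g$, (6) and (7) give
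$$|z_k|\le\tilde\Gamma,\qquad|\dot z_k-Az_k|\le1,\qquad|c_lz_k(t_l)|\le1,\qquad|c_kz_k(t_k)|\ge\gamma:=\frac{\tilde\Gamma}{36g}.$$

Put $r=Te^{LT}$ and $\kappa=2Le^{LT}r$. Within a block $[a,a+T]$, every witness satisfies, as long as it is defined,
$$|z_k(t)-\Phi(t,a)z_k(a)|\le r. \tag{8}$$

We process the blocks of $(s,s+JT]$ and their triggered readings in order. We maintain a matrix $P\succeq r^2I$ with the following property: if $a$ is the start of the current block, then $z_k(a)\in\mathcal E(P)$ for every unprocessed reading $k$. Initially $P=\tilde\Gamma^2I$.

To process reading $k$, set $\ell=c_k\Phi(t_k,a)$. By (8), $|\ell z_k(a)|\ge\gamma-Lr\ge\gamma/2$, so $\ell P\ell^\top\ge\gamma^2/4$. Every later witness satisfies $|\ell z_{k'}(a)|\le1+Lr\le\kappa$. We may therefore replace $P$ by
$$P_+=2\big(P^{-1}+\ell^\top\ell/\kappa^2\big)^{-1}.$$
Since $|\ell|\le\kappa/r$, we still have $P_+\succeq r^2I$. Moreover,
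$$\frac{\det P_+}{\det P}=\frac{2^n}{1+\ell P\ell^\top/\kappa^2}\le\Big(\frac{C_T}{\tilde\Gamma}\Big)^2. \tag{9}$$

At the end of a block, write $\Phi=\Phi(a+T,a)$. By (8), the unprocessed witnesses lie within distance $r$ of $\Phi\mathcal E(P)$. A comparison of support functions shows that they lie in $\mathcal E(P_+)$ with $P_+=2(\Phi P\Phi^\top+r^2I)$. Using $r^2P^{-1}\preceq I$, we obtain
$$\frac{\det P_+}{\det P}=2^n\det(\Phi^\top\Phi+r^2P^{-1})\le4^n\omega(\Phi)^2. \tag{10}$$

The quantity $\frac12\log\det P$ starts at $n\log\tilde\Gamma$ and stays nonnegative. Adding the logarithms of (9) and (10) proves (4). Taking $s$ to be a multiple of $T$ and letting $J\to\infty$ gives (5). ∎

We now combine the two bounds. For an input and an undisturbed solution $x$, let $R_x(\epsilon,\delta)$ be the infimum, over schemes with accuracy $\delta$, of the supremum of the rate along $x$ over all measurement noise. Define $R_{\max}(\epsilon,\delta)$ in the same way, with the supremum taken over all scenarios.

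**Theorem 7 (Entropy law).** *Let Assumptions 1 and 2 hold, and let $\epsilon\to0$ and $\Gamma\to\infty$ subject to (2).*

*(a) For every input and every undisturbed solution $x$,*
$$R_x(\epsilon,\delta)\log(\delta/\epsilon)\to H(x).$$

*(b) In the autonomous case, for each ergodic invariant measure $\nu$, the constant in (a) equals $\Lambda(\nu)$ for $\nu$-almost every initial state.*

*(c) In the autonomous case,*
$$R_{\max}(\epsilon,\delta)\log(\delta/\epsilon)\to H_{\max}:=\lim_{T\to\infty}\frac1T\max_{\chi\in\mathcal X}\log\omega(D\phi_T(\chi)).$$

*The threshold rule attains the limits in (a) and (c).*

**Proof.** Under (2) we have $\frac{18}{19}\Gamma\le\tilde\Gamma\le\Gamma$. Part (a) follows from Theorem 5 and from (5), letting first $\Gamma\to\infty$ and then $T\to\infty$.

For (b), submultiplicativity and Oseledets' theorem give $H\ge\Lambda(\nu)$ almost everywhere. Birkhoff's theorem and bounded convergence give
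$$\int H\,d\nu\le\int H_T\,d\nu=\frac1T\int\log\omega(D\phi_T)\,d\nu\ \longrightarrow\ \Lambda(\nu). \tag{11}$$

For (c), fix $T$. Along any disturbed solution, $\Phi(s+T,s)$ differs from $D\phi_T(x(s))$ by $O(\epsilon)$, uniformly in $s$ and in the scenario. So (5) gives the upper bound as $T\to\infty$. By the variational principle for continuous subadditive functions on compact sets [19], $H_{\max}$ is the supremum of $\Lambda(\nu)$ over ergodic $\nu$. The lower bound thus follows from (a) and (b). ∎

The expression $H_{\max}$ is the formula for the restoration entropy in [11]. To leading order, a well-timed reading is therefore worth $\log_2(\delta/\epsilon)$ bits from an ideal encoder. The constant is the same for every choice of sensors that satisfies the assumptions.

**Remark 8.** We count scalar readings. If simultaneous readings are counted once, as in [1], all upper bounds remain valid and the lower bounds are divided by at most $p$. For $p=1$ the limits are unchanged.

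## 5 Coarse accuracy and Kolmogorov–Sinai entropy

For $\delta\gg\sqrt\epsilon$ the bound (5) loses its sharpness, since the linearization error dominates $\tilde\epsilon$. The conclusion of Theorem 5 can also fail (Section 7). In this section we recover the law for typical trajectories by different arguments.

We work in the autonomous case and fix an ergodic invariant probability measure $\nu$, with Kolmogorov–Sinai entropy $H_{\rm KS}(\nu)$. Let $R_\nu(\epsilon,\delta)$ be the infimum of all $\bar R$ with the following property: some scheme with accuracy $\delta$ has rate at most $\bar R$ along the undisturbed solution from $\nu$-almost every initial state, for all measurement noise.

**Assumption 9 (Rank condition).** The maps $f$ and $h_1$ are $C^\infty$. At $\nu$-almost every point, the differentials of $h_1$ and of its iterated Lie derivatives along $f$ span $\mathbb R^n$.

The upper bound rests on a growth estimate that tolerates *relative* perturbations. Its idea is that of Descartes' rule of signs for exponential sums. A solution can escape a reading only through a cancellation between modes, and each cancellation uses up one mode.

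Given row vectors $\psi_0,\dots,\psi_{2n-1}$ of length $n$, select $k$ of them whose indices differ by less than $n$, and select $k$ columns. Set some entries of the resulting matrix to zero, sparing at least one *transversal*, that is, $k$ positions in distinct rows and columns. We call the determinant a *masked minor*. The rows are *$B$-generic* if $|\psi_j|\le B$ for all $j$ and every masked minor has modulus at least $1/B$.

**Lemma 10.** *Let $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\ge\dots\ge\mu_n$, and let $b>0$ and $\alpha_1>\sum_k\mu_k^+$. There are $\beta,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$, let the rows $\psi_j$ be $e^{\beta\Delta}$-generic, and let $\zeta$ be absolutely continuous and nowhere zero on $[s,t]\subset[0,2n\Delta)$. Suppose that*
$$|\dot\zeta-M\zeta|\le e^{-b\Delta}|\zeta|,\qquad|\psi_j\zeta(j\Delta)|\le e^{-b\Delta}|\zeta(j\Delta)|\quad\text{for all }j\Delta\in[s,t]. \tag{12}$$
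*Then $[s,t]$ contains at most $n-1$ multiples of $\Delta$, and $|\zeta(t)|\le e^{\alpha_1\Delta}|\zeta(s)|$.*

The proof is given in the appendix.

**Theorem 11 (Entropy law in the full range).** *In the autonomous case, let Assumptions 1, 2 and 9 hold. As $\delta\to0$ and $\delta/\epsilon\to\infty$ in any manner,*
$$H_{\rm KS}(\nu)\le\liminf R_\nu\log(\delta/\epsilon)\le\limsup R_\nu\log(\delta/\epsilon)\le\Lambda(\nu).$$
*In particular, if Pesin's formula $H_{\rm KS}(\nu)=\Lambda(\nu)$ holds, then*
$$R_\nu(\epsilon,\delta)=\frac{H_{\rm KS}(\nu)+o(1)}{\log(\delta/\epsilon)}.$$

Pesin's formula holds for SRB measures, that is, measures with absolutely continuous conditional measures on unstable manifolds [20].

**Proof.** *Step 1: lower bound.* Let $\mathcal B_T(\chi)$ be the set of states whose orbits stay within $2\delta$ of the orbit of $\chi$ on $[0,T]$. The function $\liminf_{T\to\infty}-T^{-1}\log\nu(\mathcal B_T(\chi))$ does not increase along orbits, so it equals a constant $H^\delta$ almost everywhere. The Brin–Katok theorem [21] states that $H^\delta\to H_{\rm KS}(\nu)$ as $\delta\to0$.

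Take a scheme with accuracy $\delta$. Let $w=0$, and let the measurement noise round each reading to the nearest multiple of $\epsilon$. Two solutions with the same first $k-1$ readings are within $2\delta$ at $t_k$, provided $t_k>t_*$. Given the past, such a reading therefore has at most $2L\Gamma+2\le4L\Gamma$ possible values.

Suppose that $R<\bar R$ almost everywhere, where $\bar R\log(4L\Gamma)<H'<H^\delta$. There are only countably many records of readings up to $t_*$. Hence there are $T_0$ and a set $G$ of positive outer measure such that all $\chi\in G$ share this record and satisfy
$$N(t_*,t_*+T)\le\bar RT,\qquad\nu(\mathcal B_T(\phi_{t_*}\chi))\le e^{-H'T}\qquad(T\ge T_0).$$
The points of $G$ produce at most $2(4L\Gamma)^{\bar RT}$ records up to $t_*+T$. Those with the same record as $\chi$ lie in $\phi_{t_*}^{-1}\mathcal B_T(\phi_{t_*}\chi)$. By invariance, the outer measure of $G$ is at most $2(4L\Gamma)^{\bar RT}e^{-H'T}$, which tends to zero. This contradiction shows $R_\nu\ge H^\delta/\log(4L\Gamma)$.

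*Step 2: the scheme.* First let $\delta=\epsilon^\theta$ with fixed $\theta\in(0,1)$. Fix $\alpha_2>\alpha_1>\Lambda(\nu)$, and choose $b>0$ with
$$\alpha_1+5b\le\alpha_2,\qquad3b\le\alpha_2\theta/(1-\theta).$$
Take $\beta$ from Lemma 10 and put $\beta'=\min\{b/2,\beta/(2n)\}$.

For an ergodic flow, $\phi_t$ is ergodic for all but countably many $t$ [22]. So we can choose $\Delta\in[\alpha_2^{-1}\log\Gamma-1,\ \alpha_2^{-1}\log\Gamma]$ such that $\phi_{n\Delta}$ is ergodic. Then
$$\epsilon e^{\alpha_2\Delta}\le\delta\le e^{-3b\Delta}. \tag{13}$$

We schedule readings of channel 1 at the times $j\Delta+\xi_j$, $j\ge0$. The offsets $\xi_j\in(0,1)$ satisfy $\xi_{j+n}=\xi_j$ and are chosen in Step 3. We add the threshold rule, which guarantees accuracy $\delta$ for small $\epsilon$.

Below, $C$ denotes constants independent of $\epsilon$, and $\epsilon$ is small. Both $\log\tilde\Gamma$ and $\Delta$ are of order $\log(1/\epsilon)$. By (4) with $T=1$, every interval of length $n\Delta$ after $t_*$ contains at most $C$ triggered readings. We will show that most of these intervals contain none.

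*Step 3: good windows.* For an initial state $\chi$, put $U(t)=\Phi(t,0)Qe^{-Mt}$, with $Q$ from Section 2. The column norms of $U(t)$ and $|\det U(t)|$ are $e^{o(t)}$ almost everywhere. By Cramer's rule, the measure of the set of $\chi$ with
$$|U(t)|,\ |U(t)^{-1}|\le e^{\beta'\Delta}\qquad(0\le t\le2n\Delta) \tag{14}$$
tends to one as $\Delta\to\infty$. Define
$$O_\chi(s)=Dh_1(\phi_s\chi)D\phi_s(\chi),\qquad\psi_j=O_{\phi_{j\Delta}\chi}(\xi_j)\,U(j\Delta).$$
Call $\chi$ *good* if (14) holds and $\psi_0,\dots,\psi_{2n-1}$ are $e^{\beta\Delta}$-generic.

For almost every $\chi$, the rank condition holds at $\phi_s\chi$ for almost every $s\in[0,1]$. For such $\chi$ and any $q\ne0$, the zero set of $s\mapsto O_\chi(s)q$ in $[0,1]$ is null. Indeed, all derivatives of a smooth function vanish at each accumulation point of its zeros. Here these derivatives are the differentials in Assumption 9 applied to $D\phi_s(\chi)q\neq0$.

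By compactness of the unit sphere, it follows that
$$m_\chi(a):=\sup_{|q|=1}\operatorname{Leb}\{s\in[0,1]:|O_\chi(s)q|<a\}\to0\qquad(a\to0).$$
Hence also $\int m_\chi(a)\,d\nu\to0$.

Now draw $\xi_0,\dots,\xi_{n-1}$ independently and uniformly, and fix $\chi$ satisfying (14). Then $|\psi_j|\le Le^Le^{\beta'\Delta}\le e^{\beta\Delta}$. For each fixed vector $q$,
$$|\psi_jq|\ge e^{-2\beta'\Delta}|q| \tag{15}$$
except with probability at most $m_{\phi_{j\Delta}\chi}(e^{-\beta'\Delta})$.

The rows of a masked minor depend on different offsets, so they are independent. Start with the permutation matrix of a spared transversal, and replace its rows by the masked random rows one at a time. Each new determinant has the form $\psi_jq$. The vector $q$ depends only on the rows inserted earlier, and one of its entries is the previous determinant. By (15), the final determinant has modulus at least $e^{-2n\beta'\Delta}\ge e^{-\beta\Delta}$ outside at most $n$ exceptional events.

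There are finitely many masked minors, and $\nu$ is invariant. So the joint probability that $\chi$ is not good tends to zero. By Fubini's theorem we can fix offsets, depending on $\epsilon$, for which the set of states that are not good has measure $o(1)$.

*Step 4: good windows contain no late triggers.* Consider a window of length $2n\Delta$ that starts at a multiple of $n\Delta$ after $t_*$, with the true state good at its start. Shift time so that the window is $[0,2n\Delta]$. Suppose a reading is triggered at some $t\in[n\Delta,2n\Delta]$.

The difference $z$ in (6) and (7) satisfies $|z(t)|\ge\delta/(9gL)$. By (13), this exceeds $\epsilon e^{3b\Delta}$. Let $[s,t]$ be the largest subinterval of the window that ends at $t$ and on which $|z|\ge\epsilon e^{3b\Delta}$. On this interval, (7) and (13) give
$$|\dot z-Az|\le Ce^{-3b\Delta}|z|,\qquad|c_lz(t_l)|\le Ce^{-3b\Delta}|z(t_l)|\quad(s\le t_l<t).$$
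If $j\Delta\in[s,t-1]$, variation of constants on $[j\Delta,j\Delta+\xi_j]$ yields
$$|O_{x(j\Delta)}(\xi_j)z(j\Delta)|\le Ce^{-3b\Delta}|z(j\Delta)|.$$

Put $\zeta=U^{-1}z$. Since $\dot U=AU-UM$, we have $\dot\zeta-M\zeta=U^{-1}(\dot z-Az)$. By (14) and $2\beta'\le b$, the function $\zeta$ satisfies (12) on $[s,t-1]$.

The interval $[0,t-1]$ contains at least $n$ multiples of $\Delta$, so Lemma 10 excludes $s=0$. Thus $|z(s)|=\epsilon e^{3b\Delta}$. The growth bound of the lemma, together with (13) and (14), gives
$$|z(t)|\le C\epsilon e^{(3b+2\beta'+\alpha_1)\Delta}\le C\delta e^{-b\Delta}.$$
If $s>t-1$, the same bound follows directly from Gronwall's inequality. For small $\epsilon$ it contradicts $|z(t)|\ge\delta/(9gL)$.

*Step 5: the rate.* By Birkhoff's theorem for $\phi_{n\Delta}$, along almost every solution the fraction of windows that are not good equals the measure found in Step 3, which is $o(1)$. Steps 2 and 4 then give $R\le(1+o(1))/\Delta$ for all measurement noise. Letting $\alpha_2\downarrow\Lambda(\nu)$ proves the upper bound for $\delta=\epsilon^\theta$.

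For general $(\epsilon,\delta)$, it suffices to consider sequences with $\log\delta/\log\epsilon\to\theta_0\in[0,1]$. If $\theta_0<1$, take $\theta\in(\theta_0,1)$. Eventually $\epsilon^\theta\le\delta$, so
$$\limsup R_\nu\log\Gamma\le\Lambda(\nu)\frac{1-\theta_0}{1-\theta}.$$
Now let $\theta\downarrow\theta_0$. If $\theta_0=1$, then (2) eventually holds. Choose $T$ large with $\phi_T$ ergodic, so that $H_T$ is constant almost everywhere, and apply (5) and (11). ∎

The scheme in Steps 2–4 is a periodic schedule with small offsets. Only a vanishing fraction of its readings are triggered by the data.

## 6 Fixed sampling sets and linear systems

A fixed sampling set is a special scheme, so Theorem 5 limits the constants in sample-based i-iIOSS. Let $K$ be a set of sampling times with finite mean gap $\bar d=\liminf_{t\to\infty}t/\#(K\cap[0,t])$, and let $h=(h_1,\dots,h_p)$. With equal measurement noise in both solutions, [1, Assumption 7] gives an inequality of the form
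$$\begin{aligned}|x'(t)-x(t)|^2\le{}&G_0|x'(0)-x(0)|^2e^{-\eta t}+G^2\int_0^t|w'-w|^2e^{-\eta(t-\tau)}d\tau\\&+G^2\sum_{\tau\in K\cap[0,t]}|h(x'(\tau))-h(x(\tau))|^2e^{-\eta(t-\tau)}.\end{aligned} \tag{16}$$

**Corollary 12.** *Let Assumption 1 hold. Let (16) hold for all pairs of solutions of (1) with the same input and sufficiently small disturbances. Suppose that*
$$\sigma:=\frac1\eta+p\,\sup_t\sum_{\tau\in K\cap[0,t]}e^{-\eta(t-\tau)}<\infty.$$
*Then, for every undisturbed solution $x$,*
$$\max\{1,3G\sqrt\sigma\}\ge\frac1{24L}\exp\Big(\frac{H(x)\,\bar d}{p}\Big).$$

**Proof.** Read all channels at the times in $K$, and estimate by any matching solution. By (16), the squared error is at most $4G^2\sigma\epsilon^2$ plus a uniformly decaying term. So this scheme has accuracy $\Gamma\epsilon$ with $\Gamma=\max\{1,3G\sqrt\sigma\}$, and its rate is $p/\bar d$. For small $\epsilon$, condition (2) holds and Theorem 5 applies. ∎

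For linear systems, adapting to the data brings no advantage at leading order.

**Corollary 13.** *Let $f(x,u)=Ax+Bu$ and $h(x)=Cx$, with $(A,C)$ detectable. As $\Gamma\to\infty$, the infimal rate of a fixed list of readings that permits accuracy $\Gamma\epsilon$ is*
$$\frac{\sum_k(\operatorname{Re}\lambda_k(A))^++o(1)}{\log\Gamma},$$
*where the eigenvalues are counted with multiplicity.*

**Proof.** Assumption 1 holds with $L_2=0$, and Assumption 2 holds for every $\epsilon_0$ with the same $g$ [1, Section 5]. Every solution has entropy $\sum_k(\operatorname{Re}\lambda_k(A))^+$, so Theorem 5 gives the lower bound.

For the upper bound, apply the threshold rule to $\dot z=Az+w$ with initial set $\mathcal X-\mathcal X$ and noise level $2\epsilon$. Run it in the scenario $z\equiv0$, $v_k=0$. This produces a fixed list whose rate obeys (5). Now use this list for the original system. The difference of two solutions matching the same readings matches the zero readings at level $2\epsilon$. By the proof of Theorem 6, its norm is at most $\delta$ after $t_*$. ∎

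## 7 Examples

**The square-root range is sharp.** Let $\dot x=x+w$ on $\mathbb R^n$, with $\mathcal X$ the unit ball. Take $h_i(x)=x_i$ for $i\le n$ and $h_{n+1}(x)=\sqrt{1+|x|^2}-1$. Assumptions 1 and 2 hold, and every solution has $H=n$.

Let $\delta=\epsilon^\theta$ with $0<\theta<1/2$, and define $\Delta$ by $4e^\Delta\sqrt\epsilon=\delta$. Read channel $n+1$ at the multiples of $\Delta$. If the value is at most $\epsilon$, set the estimate to zero. Otherwise, read all $n$ coordinates. For small $\epsilon$, the error is then at most $3\sqrt\epsilon$ in both cases. Open-loop prediction keeps it below $e^\Delta(3\sqrt\epsilon+\epsilon)\le\delta$ until the next reading.

Along $x\equiv0$ only channel $n+1$ is read. Hence
$$R\log\Gamma\to\frac{1-\theta}{1/2-\theta},$$
which is smaller than $H=n$ for large $n$. So Theorem 7(a) does not extend to $\delta=\epsilon^\theta$ for any $\theta<1/2$. The reason is that one quadratic reading can confine all directions at once.

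**The Lorenz system.** Consider
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3,$$
with additive disturbances and output $x_1$. A large ball $\mathcal X$ centered at $(0,0,38)$ is forward invariant under small disturbances, and we cut off the vector field outside it.

For a difference $z=x'-x$ of two solutions, the terms $\pm x_1z_2z_3$ cancel in the derivative of $z_2^2+z_3^2$. Hence
$$\tfrac d{dt}|(z_2,z_3)|\le-|(z_2,z_3)|+C|z_1|+|w'-w|,$$
which gives Assumption 2.

The differentials of $x_1$ and of its first two Lie derivatives have determinant $-100x_1$. By analyticity, an orbit that spends a set of times of positive measure in $\{x_1=0\}$ lies on the $x_3$-axis and tends to the origin. Thus Assumption 9 holds for every ergodic measure except the point mass at the origin.

The Lorenz attractor carries an ergodic SRB measure satisfying Pesin's formula [23,24], so Theorem 11 applies. The largest mean gap between readings of $x_1$ along typical trajectories is asymptotic to $\log(\delta/\epsilon)/H_{\rm KS}$. With the commonly reported numerical value $H_{\rm KS}\approx0.91$, this is about $2.5$ time units per decimal digit of $\delta/\epsilon$.

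## 8 Conclusion

We determined the leading-order minimal rate of scalar readings for robust estimation of smooth, exponentially detectable systems with additive bounded noise. In the square-root range it is an entropy divided by $\log(\delta/\epsilon)$ along every undisturbed trajectory, and a single threshold rule attains it. Under a rank condition, the law extends to all $\epsilon\ll\delta\ll1$ for typical trajectories of ergodic SRB measures.

The threshold rule is set-valued, and we make no claim about its computational cost. For nonlinear systems with a completely fixed schedule we have only a lower bound. When $p$ simultaneous readings count as one sample, our bounds differ by a factor of at most $p$.

## Appendix A. Proof of Lemma 10

Suppose the lemma is false. Then there is a sequence of counterexamples with $\Delta\to\infty$ and $\beta\to0$, and we pass to subsequences freely. We may assume that $s/\Delta\to\sigma_0$, that $t/\Delta\to\sigma_1$, and that $J=\{j:j\Delta\in[s,t]\}$ is constant. We call a quantity *negligible* if it is $O(e^{-c\Delta})$ for some $c>0$.

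Normalize $|\zeta(s)|=1$, and extend $\zeta$ to $\mathbb R$ by solving $\dot\zeta=M\zeta$ outside $[s,t]$. The functions $\sigma\mapsto\Delta^{-1}\log|\zeta(\sigma\Delta)|$ are Lipschitz with constant $|M|+1$. We may thus assume that they converge locally uniformly to a function $a$. Variation of constants gives, for each coordinate $k$,
$$\big|\zeta_k(\sigma'\Delta)-e^{\mu_k(\sigma'-\sigma)\Delta}\zeta_k(\sigma\Delta)\big|\le e^{-b\Delta}\Big|\int_{\sigma\Delta}^{\sigma'\Delta}e^{\mu_k(\sigma'\Delta-\tau)}|\zeta(\tau)|\,d\tau\Big|. \tag{A.1}$$

*The function $a$ is convex.* Say that $k$ *leads at* $\sigma$ if $\Delta^{-1}\log|\zeta_k(\sigma\Delta)|\to a(\sigma)$ along some subsequence. At every $\sigma$ some coordinate leads. Let $k$ lead at $\sigma$, and let $(2|M|+1)|\sigma'-\sigma|<b$. Along that subsequence, the right side of (A.1) is exponentially smaller than $e^{\mu_k(\sigma'-\sigma)\Delta}|\zeta_k(\sigma\Delta)|$. Hence
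$$a(\sigma')\ge a(\sigma)+\mu_k(\sigma'-\sigma).$$
A continuous function with a local supporting line at every point is convex. So $a$ is convex, and $\mu_k$ is a subgradient at $\sigma$ whenever $k$ leads there. In particular, all slopes of $a$ are at most $\mu_1$.

*Linear equations at the readings.* We may assume that $\Delta^{-1}\log|\zeta_k(j\Delta)|$ converges in $[-\infty,a(j)]$ for all $k$ and all $j\in J$. Let $I_j$ be the nonempty set of those $k$ for which the limit is $a(j)$. Put $X_{jk}=e^{-a(j)\Delta}\zeta_k(j\Delta)$. Then $|X_{jk}|=e^{o(\Delta)}$ for $k\in I_j$, and $X_{jk}$ is negligible otherwise.

If $k\in I_j\cap I_{j'}$, then $\mu_k$ is a subgradient at both $j$ and $j'$. So $a$ is affine with slope $\mu_k$ between them, and (A.1) shows that $X_{jk}-X_{j'k}$ is negligible. For each $k\in\bigcup_jI_j$, choose one $j$ with $k\in I_j$ and set $X_k=X_{jk}$. By (12) and $|\psi_j|\le e^{o(\Delta)}$,
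$$\sum_{k\in I_j}\psi_{jk}X_k\quad\text{is negligible for every }j\in J. \tag{A.2}$$

*Each reading uses up a mode.* We claim that every nonempty $J'\subset J$ contained in $n$ consecutive integers satisfies
$$\#\bigcup_{j\in J'}I_j\ge\#J'+1. \tag{A.3}$$
Otherwise, take a minimal $J'$ that violates (A.3), and let $I'$ be the corresponding union. By minimality, and since each $I_j$ is nonempty, we have $\#I'=\#J'$ and the sets $I_j$, $j\in J'$, satisfy Hall's marriage condition.

The equations (A.2) for $j\in J'$ therefore form a square system whose determinant is a masked minor. By genericity and Cramer's rule, the inverse of its matrix has norm at most $e^{o(\Delta)}$. Thus $X_k$ is negligible for all $k\in I'$. This contradicts $|X_k|=e^{o(\Delta)}$ and proves (A.3).

*Conclusion.* The set $J$ consists of consecutive integers and there are only $n$ coordinates, so (A.3) gives $\#J\le n-1$.

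Let $j$ be the $m$th largest element of $J$. By (A.3), at least $m+1$ coordinates lead at points of $J$ that are at least $j$. By convexity, each of their exponents is at least the left derivative of $a$ at $j$. Hence all slopes of $a$ to the left of $j$ are at most $\mu_{m+1}$.

The points of $J$ cut $[\sigma_0,\sigma_1]$ into at most $n$ pieces, each of length at most one. Counted from the right, the slopes on the $m$th piece are at most $\mu_m$. Therefore
$$a(\sigma_1)-a(\sigma_0)\le\sum_{m=1}^n\mu_m^+<\alpha_1.$$
Both conclusions of the lemma thus hold far enough along the subsequence, which contradicts the choice of counterexamples. ∎
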